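# The Exact Uniform Error of Approximation with Random Bases

Claude

*Autonomous unpublished manuscript*

***Abstract*— Rahimi and Recht showed that $K$ random ridge functions approximate a mixture of such functions on the unit ball of $\mathbb R^d$ with uniform error $O(\sqrt{d/K})$. Their proof uses Monte Carlo weights, while applications use fitted ones. We find the error of the best weights in high dimension, including its leading constant. Take Gaussian directions, any bounded nonconstant Lipschitz nonlinearity, and $K=d^\kappa$ with $\kappa>1$ not an integer. For every continuous target that depends on finitely many coordinates and on the radius, the optimal error divided by $\sqrt{d/K}$ converges to an explicit norm of the target. This norm is built from the ground state energy of a spherical spin glass. It is equivalent to the limiting kernel norm and depends on $\kappa$ only through its integer part. For arbitrary continuous targets, we determine the error up to a power of $\log d$.**

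## I. Introduction

A random feature model draws its basis functions once and fits only their weights. Rahimi and Recht [1] gave two guarantees for this procedure. In mean square, the error on a mixture of the bases is $O(1/\sqrt K)$. In the uniform norm, with Gaussian directions, it is $O(\sqrt{d/K})$. Both bounds come from one particular choice of weights, so they leave open how well the random span actually approximates. A fit has $K$ free parameters, far more than the $d$ coordinates of an input. It might remove the factor $\sqrt d$, improve the exponent of $K$, or reach a larger class of targets.

We show that when $K$ is polynomial in $d$, fitting does none of these things for targets with finitely many distinguished directions. It does improve the constant, and we compute by how much. With $d^\ell\ll K\ll d^{\ell+1}$ bases, the weights can cancel the components of degree at most $\ell$ in the sampling noise. What remains behaves like the Hamiltonian of a spherical spin glass, and no choice of weights lowers its maximum. The normalized error is therefore a staircase in $\log K/\log d$, with heights given by the zero temperature Parisi formula. A second theorem gives a converse to the bound of [1] for every continuous target, with a logarithmic loss.

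## II. Related Work

The rate $1/\sqrt K$ for optimized bases is due to Jones [2] and Barron [3]. Uniform upper bounds of Monte Carlo type for random bases appear in [1], [4], and for random Fourier approximations of a kernel in [5], [6]. Bach [7] related the error over a ball of a Reproducing Kernel Hilbert Space (RKHS) to the spectrum of the kernel. Chen, Long and Wu [8] developed a duality between approximation and estimation, and proved their approximation rates sharp on specially constructed features. In fixed dimension, fitted weights can beat the Monte Carlo rate [7], [9], [10]. Our lower bounds concern growing dimension, standard features and individual targets.

High dimensional lower bounds are known in $L_2$ [11], [12]. The closest work is that of Ghorbani, Mei, Misiakiewicz and Montanari [13], [14]. They showed that $d^\ell\ll K\ll d^{\ell+1}$ random features fit, in $L_2$, essentially the degree $\ell$ polynomial part of a target. Our steps occur at the same places. However, the uniform errors studied here are $\sqrt d$ times larger than the $L_2$ bound of [1], so no $L_2$ estimate detects them. Gaussian equivalence theorems [15], [16] treat averaged losses with $K$ proportional to $d$. To our knowledge, neither the constant in Theorem 3.1 nor a matching lower bound on the order of the error was known.

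We use the ground state formula of Chen and Sen [17], also obtained by Jagannath and Tobasco [18]. Lindeberg's method for free energies is standard [19], [20]. For $K\ll d^2$ we adapt an idea of Huang and Sellke [21], which builds on Subag [22]: many orthogonal near-maximizers force a very small lower tail. We produce them with Chatterjee's proof of disorder chaos [23] and Latała's interpolation [24, §1.4]. For $K\gg d^2$ we use a different argument, based on rotation invariance. The coefficient norm in Lemma A.3 is the one that governs Rademacher sums [25].

## III. The Uniform Error of Random Features

Let $\phi:\mathbb R\to[-1,1]$ be nonconstant and $L$-Lipschitz. Let $p$ be the law of $\theta=(\omega,b)$, where $\omega\sim\mathcal N(0,I_d)$ and $b$ is independent with a fixed compactly supported law. The bases are $\phi(x;\theta)=\phi(\omega\cdot x+b)$ on the unit ball $X\subset\mathbb R^d$. Other radii and bandwidths amount to rescaling $\phi$ and $b$. For $\theta_1,\dots,\theta_K$ drawn iid from $p$, put

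$$F_c=\sum_{k=1}^Kc_k\phi(\cdot;\theta_k),\qquad E_K(f)=\min_{c\in\mathbb R^K}\|f-F_c\|_\infty .$$

The weights are unconstrained.

To hold a target fixed as $d$ grows, fix $r\ge0$, set $n=d-r$, and write $x=(m,\rho y)$. Here $y$ lies on the unit sphere $S\subset\mathbb R^n$, and $s=(m,\rho)$ lies in

$$D=\{(m,\rho)\in\mathbb R^r\times[0,1]:|m|^2+\rho^2\le1\}.$$

We call the set of points with a given $s$ a *slice*, and consider targets $f(x)=g(s)$ with $g\in C(D)$. Every finite kernel expansion with fixed centers has this form.

Split $\omega=(z,w)$ in the same way and put $\zeta=(z,b)$. On a slice, a basis function equals $\phi_s(\zeta,w\cdot y)$, where

$$\phi_s(\zeta,t)=\phi(z\cdot m+b+\rho t)=\sum_{j\ge0}a_j(s,\zeta)h_j(t)$$

and $h_j$ are the orthonormal Hermite polynomials. A square integrable weight function $\alpha(\zeta)$ defines a mixture and a power series,

$$\mathcal M\alpha(s)=\mathbb E[\alpha(\zeta)a_0(s,\zeta)],\qquad \xi_{\alpha,s}(q)=\sum_{j>\ell}\mathbb E[\alpha(\zeta)^2a_j(s,\zeta)^2]\,q^j .$$

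The series is the covariance of the sampling noise above degree $\ell$. Define

$$Q(\xi)=\frac12\inf_u\int_0^1\Big(\xi''(q)u(q)+\frac1{u(q)}\Big)dq,\tag{1}$$

with the infimum over positive, concave, nonincreasing $u$ on $[0,1]$. Finally, let

$$\Gamma_\ell(g)=\inf_{\alpha:\ \mathcal M\alpha=g}\ \max_{s\in D}Q(\xi_{\alpha,s}),\qquad\inf\emptyset=\infty.\tag{2}$$

*Theorem 3.1:* Fix $g\in C(D)$ and an integer $\ell\ge1$. If $d\to\infty$ and $\log K/\log d\to\kappa\in(\ell,\ell+1)$, then

$$\sqrt{K/d}\ E_K(f)\longrightarrow\Gamma_\ell(g)\quad\text{in probability.}$$

The main difficulty is the lower bound. Concentration for a fixed $c$ gives failure probability $e^{-O(d)}$, while there are exponentially many weight vectors in $K\gg d$. For $\ell\ge2$ we instead build a single signed measure that tests all weights at once. It is made of Gibbs measures of the noise, averaged over the deletion of a few bases. This averaging makes it almost uncorrelated with a fresh basis function.

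The second theorem assumes no structure in the target. Let $\mathscr H$ be the RKHS of the kernel $\mathbb E\,\phi(x;\theta)\phi(\tilde x;\theta)$. Its norm $\|h\|_{\mathscr H}$ is the least $\|\alpha\|_{L_2(p)}$ over representations $h=\mathbb E\,\alpha(\theta)\phi(\cdot;\theta)$ [1], [7]. Monte Carlo sampling applied to the best surrogate for $f$ gives the bound

$$U_K(f)=\inf_{h\in\mathscr H}\Big(\|f-h\|_\infty+\sqrt{d/K}\,\|h\|_{\mathscr H}\Big).$$

*Theorem 3.2:* Fix $\kappa>0$. There is a constant $C$ such that for all large $d$, all $K\le d^\kappa$ and all $f\in C(X)$,

$$\mathbb E\,E_K(f)\le C\,U_K(f),\qquad \Pr\Big[E_K(f)<\frac{U_K(f)}{(\log d)^C}\Big]\le\frac1{\log d}.$$

Both theorems are proved in the Appendix. We do not determine the constant when $\kappa$ is an integer, or whether the logarithms in Theorem 3.2 are needed.

## IV. Relationship to the Kernel Norm

The quantity (2) is comparable to a familiar one. Let $\|g\|_D=\inf\{\|\alpha\|_2:\mathcal M\alpha=g\}$.

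*Proposition 4.1:* As $d\to\infty$, $\|f\|_{\mathscr H}\to\|g\|_D$ in $[0,\infty]$. Moreover, for a constant $C_\ell$ independent of $g$,

$$\|g\|_D/C_\ell\le\Gamma_\ell(g)\le L\|g\|_D .$$

To see this, note that constant $u$ in (1) gives $Q(\xi)\le\sqrt{\xi'(1)}$, and that $\xi_{\alpha,s}'(1)\le L^2\|\alpha\|_2^2$. In the other direction, $Q(\xi)\ge\int_0^1\sqrt{\xi''}\ge\sqrt{2\xi(1)}$ by concavity of the square root. At $s=(0,1)$, the sum $\sum_{j>\ell}a_j^2$ is a continuous function of $b$ alone. It is positive because $\phi$ is not a polynomial, so it is bounded below. This proves the two inequalities.

Clearly $\|f\|_{\mathscr H}\le\|g\|_D$. Conversely, suppose $f$ is represented by $\alpha_d(\theta)$ with $\|\alpha_d\|_2\le A$ along a subsequence. Averaging over slices and using (4) below gives $g=\mathcal M\,\mathbb E[\alpha_d\mid\zeta]+O(A/\sqrt n)$. A weak limit then shows $\|g\|_D\le A$.

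So the targets of Theorem 3.1 that are approximated at rate $\sqrt{d/K}$ are exactly those whose RKHS norm stays bounded. No nonzero target is approximated faster. For such targets, a uniform guarantee costs a factor of $d$ more bases than the mean square guarantee of [1].

## V. Examples

*a) The Gaussian kernel:* Let $\phi=\cos$, $b=0$, $r=0$ and $f(x)=e^{-|x|^2/2}$. Then $E_K(f)$ is the uniform error of optimally reweighted random Fourier features. The constraint in (2) forces $\alpha=1$, and the maximum is at $\rho=1$. Hence

$$\Gamma_\ell=Q\Big(e^{-1}\sum_{j>\ell,\ j\text{ even}}\frac{q^j}{j!}\Big).$$

For $\ell=1$ the pointwise minimizer $u=(\xi'')^{-1/2}$ is admissible in (1), so

$$\Gamma_1=e^{-1/2}\int_0^1\sqrt{\cosh q}\,dq\approx0.656 .$$

Equal weights attain this value, because the correction $f_0$ in Appendix c) vanishes. Thus no reweighting helps when $1<\kappa<2$. Beyond $\kappa=2$ the constant drops to $\Gamma_2=\Gamma_3\le\sqrt{(\sinh1-1)/e}<0.254$.

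*b) Fourier bases with random phases:* Let $\phi=\cos$ with $b$ uniform on $[-\pi,\pi]$. Then $a_0=e^{-\rho^2/2}\cos(z\cdot m+b)$, so every mixture satisfies $g(m,\rho)=e^{-\rho^2/2}g(m,0)$. A nonzero function of $m$ alone, such as $x_1$, therefore has $\Gamma_\ell=\infty$ for every $\ell$. It is not approximated at rate $\sqrt{d/K}$, although $\mathscr H$ is dense in $C(X)$ for each $d$.

## Appendix

### a) Conventions and standard facts

Put $T=\log d$. Constants $C$ and $\delta>0$ may change from line to line and may depend on parameters that have been fixed, but not on $d$. We write $\Lambda$ for any quantity bounded by a fixed power of $T$. *Negligible* means smaller than every power of $d$. The uniform probability measure on $S$ is $dy$, and $\operatorname{osc}$ is maximum minus minimum. We use the standard concentration, comparison, chaining and hypercontractive inequalities freely [26].

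*Monte Carlo.* For $K$ at most polynomial in $d$ and $h\in\mathscr H$,

$$\mathbb E\,E_K(h)\le C\sqrt{d/K}\,\|h\|_{\mathscr H}.\tag{3}$$

Indeed, restricting the representing function $\alpha$ to $|\omega|\le2\sqrt d$ changes $h$ by at most $e^{-d/C}\|\alpha\|_2$. Then take $c_k=\alpha(\theta_k)/K$ and apply symmetrization and contraction as in [1].

*Radial averages.* If $W(w)$ depends only on a projection of $w$ of rank at most two, then

$$\operatorname{Var}\mathbb E\big[W\,\big|\,|w|\big]\le3\operatorname{Var}(W)/n .\tag{4}$$

This holds because averaging $\lfloor n/2\rfloor$ independent rotated copies of $W$ leaves the conditional expectation unchanged. In particular, $\int\phi_s(\zeta,w\cdot y)\,dy$ is within $3/n$ of $a_0(s,\zeta)$ in mean square.

*Large projections.* For polynomial $K\ge d$, with probability $1-O(1/K)$,

$$\sum_k(w_k\cdot y)^2\,\mathbf 1\{|w_k\cdot y|>T\}\le4n\quad\text{for all }y\in S.\tag{5}$$

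By a union bound, every matrix formed from $i$ of the $w_k$ has squared norm at most $2n+18\,i\log K$. Apply this to the $i$ nonzero terms of (5), whose sum is at least $iT^2$.

*Ground states.* Let $\xi=\sum_{j\ge1}\xi_jq^j$ with $\xi_j\ge0$ and $\xi'(1)<\infty$. Let $Z_\xi$ be the centered Gaussian field on $S$ with covariance $\xi(y\cdot\tilde y)$, and put $Q_n(\xi)=n^{-1/2}\,\mathbb E\max Z_\xi$. This is nondecreasing in each $\xi_j$. Coupling two fields degree by degree, and comparing their difference with a linear field by Sudakov–Fernique, gives

$$|Q_n(\xi)-Q_n(\tilde\xi)|^2\le\sum_jj\Big(\sqrt{\xi_j}-\sqrt{\tilde\xi_j}\Big)^2 .\tag{6}$$

If $\xi_j$ and $\tilde\xi_j$ are the mean squared Hermite coefficients of $\psi(\zeta,t)$ and $\tilde\psi(\zeta,t)$, the right side is at most $\|\partial_t\psi-\partial_t\tilde\psi\|_2^2$.

Theorem 1 of [17] states that $Q_n(\xi)\to Q(\xi)$ for polynomials $\xi$ with $\xi_1=0$. Replacing $u$ in (1) by its minimum with a constant shows that $Q(\xi)\le Q(\xi+\tilde\xi)\le Q(\xi)+\tilde\xi'(1)^{1/2}$. Hence the convergence extends to all our series with $\xi_1=0$, uniformly on compact sets for the metric in (6). The map $s\mapsto\alpha\,\partial_t\phi_s$ is continuous into $L_2$, so $s\mapsto\xi_{\alpha,s}$ is continuous in this metric.

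*Clipping.* Suppose $\psi(\zeta,\cdot)$ has Gaussian mean zero and is a bounded Lipschitz function plus a polynomial of degree at most $\ell$, with bounds uniform in $\zeta$. Define $\psi^\circ$ by clipping $t$ to $[-T,T]$ and subtracting the Gaussian mean. Then $\psi^\circ$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. Both $\psi-\psi^\circ$ and its $t$-derivative are negligible in $L_2$.

### b) Gaussian replacement

*Lemma A.1:* Let $K\ge d^{1+\delta}$ and $H(y)=\sum_{k\le K}\psi_k(\zeta_k,w_k\cdot y)$. The $\zeta_k$ are independent and may have any laws. Suppose each $\psi_k(\zeta,\cdot)$ has Gaussian mean zero and is $L_k$-Lipschitz, with $L_k\le\Lambda/\sqrt K$. Let $\sigma^2=\sum L_k^2$, and let $\xi$ be the covariance of $H$. For $0<\epsilon\le1$ and $0<\beta\le\Lambda\sqrt d$:

1. $\mathbb E\sup_{|y-\tilde y|\le\epsilon}|H(y)-H(\tilde y)|\le C\sigma\sqrt{n\epsilon}$.
2. $0\le\mathbb E\max H-\beta^{-1}\mathbb E\log\int e^{\beta H}dy\le C\sigma\sqrt{n\epsilon}+n\beta^{-1}\log(C/\epsilon)$.
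3. For any fixed nonzero finite measure $\nu$ on $S^2$, replacing $H$ by $Z_\xi$ changes $\mathbb E\log\int e^{\beta H(y)+\beta H(\tilde y)}d\nu$ by at most $\Lambda d^{3/2}/\sqrt K$.

In particular, for $\beta=T^2\sqrt d$, both $\mathbb E\max H$ and $\beta^{-1}\mathbb E\log\int e^{\beta H}dy$ equal $\sqrt n\,(Q_n(\xi)+o(1))$.

*Proof:* The increments of $H$ are subgaussian at scale $C\sigma|y-\tilde y|$, so 1) is Dudley's bound. Restricting the integral to a cap around the maximizer gives 2). Both also hold for $Z_\xi$.

For 3), replace the summands one at a time by Gaussian fields with the same covariances. Let $W$ be the contribution of either version of a summand to the exponent. Let $\langle\cdot\rangle$ be the Gibbs average formed from the other summands. The first two derivatives of $t\mapsto\mathbb E\log\langle e^{tW}\rangle$ at $0$ agree for the two versions. On $[0,1]$, the third is at most

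$$8\,\mathbb E\,\langle|W|^3e^{|W|}\rangle\langle e^{|W|}\rangle\le\Lambda(d/K)^{3/2}$$

in absolute value, because $W$ is pointwise subgaussian at scale $\Lambda\sqrt{d/K}$. Sum over $k$. For the last statement, take $\epsilon=1/d$ and $\nu$ uniform on the diagonal. ∎

### c) Proof of the upper bound in Theorem 3.1

Fix $\alpha$ with $\mathcal M\alpha=g$, and a small $\epsilon>0$. Choose a bounded, compactly supported $\alpha_0$ with $\|\alpha-\alpha_0\|_2\le\epsilon$. Use the first $K_1=\lfloor(1-\epsilon)K\rfloor$ bases to form $F=K_1^{-1}\sum\alpha_0(\zeta_k)\phi(\cdot;\theta_k)$.

Partition the support of $\alpha_0$ into $O(d^{\gamma(r+1)})$ cells of diameter at most $d^{-\gamma}$, where $\gamma>0$ satisfies $\ell+\gamma(r+1)<\kappa$. Let $\bar a_j(s,\zeta)$ be the conditional mean of $a_j(s,\cdot)$ on the cell of $\zeta$. Then $|\bar a_j-a_j|\le Cd^{-\gamma}$. The low degree noise is captured by

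$$f_0(x)=\frac1{K_1}\sum_{k\le K_1}\alpha_0(\zeta_k)\sum_{j=1}^\ell\bar a_j(s,\zeta_k)h_j(w_k\cdot y).$$

This function has small kernel norm. Let $\mathbf h_j(w)$ be the normalized Hermite tensor, so that $h_j(w\cdot y)=\mathbf h_j(w)\cdot y^{\otimes j}$ and $\mathbb E|\mathbf h_j|^2\le n^j$. For a cell $B$, put

$$A_{j,B}=K_1^{-1}\sum_{k\le K_1:\ \zeta_k\in B}\alpha_0(\zeta_k)\mathbf h_j(w_k).$$

Then $f_0$ is represented by the weight function equal to $\sum_{j=1}^\ell A_{j,B}\cdot\mathbf h_j(w)/\Pr[B]$ when $\zeta\in B$. Hence

$$\mathbb E\|f_0\|_{\mathscr H}^2\le\sum_{j,B}\frac{\mathbb E|A_{j,B}|^2}{\Pr[B]}\le\frac{Cd^{\ell+\gamma(r+1)}}K\to0 .$$

By (3), the remaining bases approximate $\mathcal M(\alpha-\alpha_0)-f_0$ with expected error at most $(C\sqrt\epsilon+o(1))\sqrt{d/K}$, where $C$ does not depend on $\epsilon$.

It remains to bound $R=F-\mathcal M\alpha_0-f_0$. On a slice,

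$$R=\frac1{K_1}\sum_k\Big[\alpha_0(\zeta_k)a_0(s,\zeta_k)-\mathcal M\alpha_0(s)+\psi_s(\zeta_k,w_k\cdot y)\Big],$$

where $\psi_s=\alpha_0\,(\phi_s-a_0-\sum_{j=1}^\ell\bar a_jh_j)$. On the event (5), replacing $\psi_s$ by $\psi_s^\circ$ changes $R$ uniformly by $O(d^{\max(\ell,2)/2}/K)=o(\sqrt{d/K})$. Make this replacement.

The terms not involving $y$ contribute $O(K^{-1/2})$ in mean. By Lemma A.1 and (6), uniformly in $s$,

$$\mathbb E\max_y(\pm R)=\sqrt{n/K_1}\,\big(Q(\xi_{\alpha_0,s})+o(1)\big).$$

Each summand of $R$ is bounded by $\Lambda/K$. By McDiarmid's inequality, deviations larger than $d^{1/4}/\sqrt K$ have negligible probability. Since $R$ is $\Lambda$-Lipschitz in $s$, a union bound over a $1/K$-net of $D$ gives

$$\sqrt{K/d}\,\|R\|_\infty\le(1-\epsilon)^{-1/2}\Big(\max_sQ(\xi_{\alpha,s})+L\epsilon\Big)+o(1)$$

with probability tending to one. Apply Markov's inequality to the error of the remaining bases, let $\epsilon\to0$, and optimize over $\alpha$. ∎

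### d) The size of the weights, and proof of Theorem 3.2

Let $\mathcal G$ be the event that $\big||\omega_k|-\sqrt d\big|\le T$ for all $k$, and that the cosines between distinct $\omega_k$ are at most $T/\sqrt d$ in absolute value. Its complement has negligible probability.

Fix $0<\tau\le1/8$, and let $\phi^\tau$ be $\phi$ convolved with $\mathcal N(0,\tau^2)$. This function is entire, bounded on horizontal strips, and not a polynomial. Let $\tau_k$ be $\tau|\omega_k|/\sqrt d$, clipped to the interval $\tau(1\pm T/\sqrt d)$. Then $\phi^{\tau_k}-\phi^\tau$ and its derivative are bounded by $\Lambda/\sqrt d$ on $\mathbb R$. Put

$$\tilde F_c(x)=\sum_kc_k\phi^{\tau_k}(\omega_k\cdot x+b_k).$$

On $\mathcal G$, this is $F_c$ convolved with $\mathcal N(0,\tau^2I/d)$. When $|x|\le1-2\tau$, that Gaussian perturbation leaves $X$ with negligible probability.

*Lemma A.2:* Let $\gamma_k$ be analytic on $|t|\le1$ and real for real $t$, with $|\gamma_k'|\le B$ and $B\ge1$. Then $u(t)=\sum c_k\phi^{\tau_k}(\gamma_k(t))$ satisfies

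$$|u'(0)|\le\Lambda B\Big(\operatorname{osc}_{[0,1/(4B)]}u+e^{-T^2}\|c\|_1\Big).$$

*Proof:* On $|t|\le1/B$ we have $|\operatorname{Im}\gamma_k|\le1$, so $|u|\le C\|c\|_1$. The Taylor polynomial of degree $\lceil T^2\rceil$ is therefore within $Ce^{-T^2}\|c\|_1$ of $u$ on $[0,1/(4B)]$. Apply Markov's derivative inequality to this polynomial. ∎

*Lemma A.3:* Let $K\le d^\kappa$. On $\mathcal G$, every $c\in\mathbb R^K$ splits as $c=c'+c''$ with

$$\|c'\|_1+\sqrt d\,\|c''\|_2\le\Lambda\|F_c\|_\infty .$$

*Proof:* By duality, the least value $\|c\|_*$ of the left side equals $c\cdot v$ for some $v$ with $\|v\|_\infty\le1$ and $\|v\|_2\le\sqrt d$. Take $\tau=1/8$ and $x\sim\mathcal N(0,I/(16d))$. Each $G_k=4\sqrt d\,\omega_k\cdot x/|\omega_k|$ is standard normal.

Expand $(\phi^{\tau_k})'(\omega_k\cdot x+b_k)$ in the polynomials $h_j(G_k)$. Since $(\phi^\tau)'$ is not a polynomial and $b_k$ lies in a compact set, some degree $j_k\in[4\kappa+1,C]$ has a coefficient $e_k$ with $|e_k|\ge1/C$. Define the vector field

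$$V(x)=\sum_l\frac{v_l\,h_{j_l}(G_l)}{e_l|\omega_l|^2}\,\omega_l .$$

For $k\ne l$, the correlation of $h_{j_l}(G_l)$ with any function of $G_k$ is at most $(T/\sqrt d)^{j_l}=o(K^{-2})$. Consequently,

$$\mathbb E\,\nabla\tilde F_c\cdot V=c\cdot v+o(\|c\|_1/K),\qquad\mathbb E|V|^2\le C,\qquad\mathbb E(\omega_k\cdot V)^2\le CT^2 .$$

The field $V$ is a polynomial of bounded degree. By hypercontractivity, there is $B\le\Lambda$ such that, outside a negligible set, $|x|\le1/2$, $|V|\le B$ and $\max_k|\omega_k\cdot V|\le B$. For such $x$, apply Lemma A.2 to the segment $x+tV(x)$, which stays in the ball of radius $3/4$. On the exceptional set, use Cauchy–Schwarz. This gives

$$\|c\|_*\le\Lambda\|F_c\|_\infty+o(\|c\|_1/K).$$

The last term is absorbed because $\|c\|_1/K\le\|c\|_\infty\le\|c\|_*$. ∎

Now let $f\in C(X)$, and suppose $\Pr[E_K(f)<\epsilon]\ge\pi_0\ge1/T$. By Fubini's theorem, we can fix a second sample of $K$ bases that approximates $f$ within $\epsilon$, and for which $\mathcal G$ holds for the combined sample with conditional probability at least $1-\pi_0/2$. Apply Lemma A.3 to the difference of the two approximants. We obtain an event $\mathcal A\subset\mathcal G$ of probability at least $\pi_0/2$, and measurable weights $c=c'+c''$ on it, with

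$$\|f-F_c\|_\infty<\epsilon,\qquad\|c'\|_1+\sqrt d\,\|c''\|_2\le\Lambda\epsilon.\tag{7}$$

The function $h=\mathbb E[F_{c''}\mid\mathcal A]$ satisfies $\|f-h\|_\infty\le\Lambda\epsilon$. It is represented by

$$\hat\alpha(\theta)=\frac1{\Pr[\mathcal A]}\sum_k\mathbb E[c_k''\mathbf 1_{\mathcal A}\mid\theta_k=\theta],\qquad\|\hat\alpha\|_2\le\Lambda\epsilon\sqrt{K/d}.\tag{8}$$

Thus $U_K(f)\le\Lambda\epsilon$, which proves the second assertion of Theorem 3.2. The first follows from (3). ∎

### e) Reduction of the lower bound in Theorem 3.1

Suppose that $\Pr[E_K(f)<A\sqrt{d/K}]$ is bounded below along a subsequence, for some finite $A$. We must show that $\Gamma_\ell(g)\le A$. Take $\mathcal A$ and $c$ from (7), with $\epsilon=A\sqrt{d/K}$.

Call $(s,\tau)$ *admissible* if its entries are rational, $\rho>0$, $0<\tau\le1/8$ and $|s|\le1-2\tau$. For such a pair, regard $\tilde F_c=\sum c_k\phi_k$ as a function on $S$, where

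$$\phi_k(y)=\phi^{\tau_k}(z_k\cdot m+b_k+\rho\,w_k\cdot y).$$

The Gaussian smoothing of $f\mathbf 1_X$ is constant on slices. So on $\mathcal A$,

$$\tfrac12\operatorname{osc}_S\tilde F_c\le(A+o(1))\sqrt{d/K}.\tag{9}$$

Define $\phi_s^\tau$, $a_j^\tau$ and $\xi^\tau_{\alpha,s}$ with $\phi^\tau$ in place of $\phi$, and put $\psi=\sum_{j>\ell}a_j^\tau h_j$.

It suffices to find one $\alpha\in L_2$ with $\mathcal M\alpha=g$ and, for every admissible pair, series $\xi^{(d)}$ satisfying along a subsequence

$$\limsup Q_n(\xi^{(d)})\le A,\qquad\liminf\xi_j^{(d)}\ge\|\alpha a_j^\tau\|_2^2\quad(j>\ell).\tag{10}$$

Indeed, truncation to finitely many degrees and monotonicity then give $Q(\xi^\tau_{\alpha,s})\le A$. Let $\tau\to0$ using (6), and use continuity in $s$.

We also need a coercivity bound. At $s=(0,1/2)$ and $\tau=1/8$, compactness in $b$ gives a $j_0$ with $\sum_{\ell<j\le j_0}(a_j^\tau)^2\ge1/C$ for all $\zeta$. By monotonicity of $Q_n$, every finite positive measure $\nu$ on the values of $\zeta$ satisfies

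$$Q_n\Big(\sum_{j>\ell}q^j\int(a_j^\tau)^2d\nu\Big)^2\ge\frac1C\int d\nu\tag{11}$$

at this pair.

### f) Proof of the lower bound for $\ell\ge2$

Fix an admissible pair and a deterministic function $\alpha(\zeta)$, possibly depending on $d$, with $|\alpha|\le\Lambda$. Put $\beta=T^2\sqrt d$ and

$$\psi_k(y)=\psi^\circ(\zeta_k,w_k\cdot y),\qquad u_k=\beta K^{-1/2}\alpha(\zeta_k)\psi_k .$$

For some $\eta\le\Lambda\sqrt{d/K}$ we have $|u_k|\le\eta$. Up to a negligible term, $|\mathbb E\,u_k(y)u_k(\tilde y)|\le\eta^2|y\cdot\tilde y|^{\ell+1}$.

Let $I$ contain each index independently with probability $1-1/T$. Let $\langle\cdot\rangle_I$ denote the average over independent draws, called replicas, from the density proportional to $\exp\sum_{k\in I}u_k$. Write $\langle\!\langle\cdot\rangle\!\rangle=\mathbb E_I\langle\cdot\rangle_I$, and let $\mu$ be the corresponding law of one replica. Set

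$$\Delta=d^{(1-\ell)/2}+d^2/K .$$

Because $\ell\ge2$, we have $\Delta\le d^{-\delta}$.

*Lemma A.4:* Let $\Theta$ map $S^2$ into a Hilbert space, with norm at most $d^C$. Let $O$ be a Haar rotation. Suppose that for every $\mathbf y\in S^2$, the inner product $\Theta(\mathbf y)\cdot\Theta(O\mathbf y)$ has $L_{T^3+1}$ norm at most $v$. Then $\|\mathbb E\langle\!\langle\Theta\rangle\!\rangle\|^2\le v$ and, up to a negligible term,

$$\mathbb E\big\|\langle\!\langle\Theta\rangle\!\rangle-\mathbb E\langle\!\langle\Theta\rangle\!\rangle\big\|^2\le\Lambda\Delta v .$$

*Proof:* After averaging over the bases, the law of the replicas is rotation invariant. This gives the first claim.

Let $V_J$ and $V_{I,J}$ be the components of $\langle\!\langle\Theta\rangle\!\rangle$ and $\langle\Theta\rangle_I$ in the orthogonal Hoeffding decomposition with respect to $\theta_1,\dots,\theta_K$. Since $V_{I,J}=0$ unless $J\subset I$, Cauchy–Schwarz gives

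$$\mathbb E\|V_J\|^2\le(1-1/T)^{|J|}\,\mathbb E_I\mathbb E\|V_{I,J}\|^2 .$$

So the sets with $|J|>T^3$ contribute at most $e^{-T^2}d^{2C}$ in total.

Now let $J\subset I$ with $1\le j=|J|\le T^3$, and put $U=\sum_{k\in J}u_k$. Expand

$$\langle\Theta\rangle_I=\frac{\langle\Theta\,e^{U(y^1)+U(y^2)}\rangle_{I\setminus J}}{\big(1+\langle e^U-1\rangle_{I\setminus J}\big)^2}$$

in powers of the $u_k$, introducing new replicas for products of averages. Each term is a number times $\langle\Theta\prod_{k\in J}W_k\rangle_{I\setminus J}$, where $W_k$ is a product of $i_k$ values of $u_k$ at replicas. For $t=1/(2j)$, the absolute values of these numbers, weighted by $t^{\sum i_k}$, sum to at most

$$e^{2jt}(2-e^{jt})^{-2}\le C.\tag{12}$$

The series converges absolutely because $\eta<t$.

To take the $J$-component of a term, average over the bases outside $J$ and center each $W_k$. The result vanishes unless every $i_k\ge1$. The averaged law of the replicas is rotation invariant and does not depend on the bases in $J$. By Minkowski's inequality, the mean squared norm of the component is therefore at most

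$$\sup_{\mathbf y}\ \mathbb E_O\Big|\,\Theta(\mathbf y)\cdot\Theta(O\mathbf y)\prod_{k\in J}\operatorname{Cov}\big(W_k(\mathbf y),W_k(O\mathbf y)\big)\Big|,$$

where $\mathbf y$ ranges over configurations of the replicas.

Apply Hölder's inequality with $j+1$ equal exponents. If $i_k=1$, the covariance has norm at most $\Lambda\eta^2d^{-(\ell+1)/2}$, because $\|y\cdot Oy\|_q\le C\sqrt{q/n}$. If $i_k\ge2$, it is at most $\eta^{2i_k}\le t^{2i_k}(\eta/t)^4$. In both cases the bound is at most $t^{2i_k}\Lambda\Delta/K$, with $\Lambda$ uniform in $j$.

Summing the norms of the terms with (12) gives $\mathbb E\|V_{I,J}\|^2\le Cv(\Lambda\Delta/K)^j$. There are at most $K^j$ sets of size $j$, and $\Lambda\Delta\to0$. ∎

*Lemma A.5:* There is a deterministic function $\lambda(\zeta)$ with $|\lambda|\le\Lambda$, vanishing wherever $\alpha$ does, such that

$$\mathbb E\,\alpha\lambda\ge(1-o(1))\,Q_n(\xi^\tau_{\alpha,s})-o(1).\tag{13}$$

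Moreover, on $\mathcal A$, outside an event of probability $O(d^{-\delta})$,

$$\sum_kc_k''\lambda(\zeta_k)\le A+o(1).\tag{14}$$

*Proof:* We integrate three parts of $\tilde F_c$ against $\mu$. A superscript $(k)$ means that the $k$th basis is omitted. Lemma A.4 applies to these averages too.

Let $P_j$ be the Gegenbauer polynomial of $S$ with $P_j(1)=1$. Laplace's formula is $P_j(q)=\mathbb E(q+i\sqrt{1-q^2}\,Y)^j$, where $Y$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. For each fixed $j_1$ it gives

$$|P_j(q)|\le C\big(|q|^{j_1}+n^{-j_1/2}\big)\qquad(j\ge j_1).\tag{15}$$

*The weights $c'$.* Apply Lemma A.4 to $\Theta=y^{\otimes2i}$ for each fixed $i$. It shows that the inner product of two independent draws from $\mu^{(k)}$ has $2i$th moment at most $\Lambda d^{-i}$. So it exceeds $d^{-1/4}$ in absolute value with negligible probability.

Draw $N=\lfloor d^{1/4}\rfloor$ points from $\mu^{(k)}$. Outside a negligible event, their Gram matrix has norm at most $2$. The average of $\phi_s^\tau(\zeta_k,w_k\cdot y)$ over these points is then $C/\sqrt N$-Lipschitz in $w_k$, with mean $a_0^\tau(s,\zeta_k)$. By Jensen's inequality and Gaussian concentration, $\int\phi_s^\tau\,d\mu^{(k)}-a_0^\tau$ has $2i$th moment $O(N^{-i})$ for every fixed $i$. Also $d\mu/d\mu^{(k)}=1+O(\eta)$. A union bound gives, outside a negligible event,

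$$\max_k\Big|\int\phi_k\,d\mu-a_0^\tau(s,\zeta_k)\Big|\le d^{-\delta}.\tag{16}$$

*Low degrees of $\tilde F_{c''}$.* Let $\Pi$ be the projection onto spherical harmonics of degrees $1,\dots,\ell$. Apply Lemma A.4 to the reproducing kernel of degree $j\le\ell$, viewed as a map into $L_2(S)$. By (15) we may take $v=\Lambda d^{j/2}$. Since $\kappa>\ell\ge1+\ell/2$,

$$\mathbb E\|\Pi\mu\|_2^2\le\Lambda\Delta d^{\ell/2}\le d^{1-\delta}.$$

We claim that on $\mathcal A$ and (5), the variance of $\tilde F_{c''}$ under $dy$ is at most $\Lambda/K$. By (7) and (9), its oscillation is at most $\Lambda\sqrt{d/K}$. Take $y$ with $\max_k|w_k\cdot y|\le T$, a unit vector $e\perp y$, and the circle $y\cos t+e\sin t$. By (5), the terms with $|w_k\cdot e|>T$ have total derivative at most $C\sqrt n\,\|c''\|_2$ along the whole circle. Lemma A.2 applies to the other terms with $B=4T$. Hence the spherical gradient at $y$ is at most $\Lambda\sqrt{d/K}$.

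The remaining $y$ have negligible measure, and the gradient there is polynomially bounded. The Poincaré inequality on $S$ proves the claim. So on $\mathcal A$, outside probability $O(d^{-\delta})$,

$$\Big|\int\Pi\tilde F_{c''}\,d\mu\Big|\le d^{-\delta}\sqrt{d/K}.\tag{17}$$

*High degrees of $\tilde F_{c''}$.* Let $\chi_k$ be the projection of $\phi_k$ onto harmonics of degree above $\ell$. Its law is rotation invariant, so its covariance is a combination of the $P_j$ with $j>\ell$, with nonnegative weights of sum at most one. Thus (15) bounds this covariance, with $j_1=\ell+1$.

Next, $\chi_k$ is close to $\psi_k$. Up to $\Lambda/\sqrt d$ in $L_2$, the difference $\phi_k-\psi_k$ is a polynomial of degree at most $\ell$ in $y$. The degree $j$ projection of $\psi_k$ has mean squared norm at most $Cd^{j/2}d^{-(\ell+1)/2}$, by Cauchy–Schwarz applied to its covariance and the reproducing kernel. By rotation invariance,

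$$\mathbb E|\chi_k(y)-\psi_k(y)|^2\le\Lambda d^{-1/2}\quad\text{for each }y.$$

Adding the $k$th basis multiplies a Gibbs density by $1+u_k-\langle u_k\rangle+O(\eta^2)$. With $\Theta_k(y,\tilde y)=\psi_k(y)\,(u_k(y)-u_k(\tilde y))$, this gives

$$\int\chi_k\,d\mu=\langle\!\langle\chi_k\rangle\!\rangle^{(k)}+(1-1/T)\langle\!\langle\Theta_k\rangle\!\rangle^{(k)}+O_{L_2}\big(\Lambda\eta d^{-1/4}+\eta^2\big).$$

Apply Lemma A.4 to both terms, in the Hilbert space of square integrable functions of $\theta_k$.

- The first term has mean $\int\chi_k\,dy=0$ over the other bases. Its second moment is at most $\Lambda\Delta d^{-(\ell+1)/2}\le d^{1-\delta}/K$. This is where $\kappa<\ell+1$ is used.
- The second term is within $\Lambda\Delta\eta^2$, in mean square, of its mean over the other bases. That mean is a mixture of radial averages in $w_k$. By (4), it is within $\Lambda\eta^2/n$ of a function of $\zeta_k$ alone.

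Define

$$\lambda^+(\zeta)=\sqrt{K/d}\,(1-1/T)\,\mathbb E\big[\langle\!\langle\Theta_k\rangle\!\rangle^{(k)}\,\big|\,\zeta_k=\zeta\big].$$

This is bounded by $\Lambda$ and vanishes where $\alpha$ does. We have shown that

$$\mathbb E\sum_k\Big|\int\chi_k\,d\mu-\sqrt{d/K}\,\lambda^+(\zeta_k)\Big|^2\le d^{1-\delta}.\tag{18}$$

*The energy.* Apply the same expansion to $\psi_k$, which has mean zero given $\zeta_k$. It gives

$$\mathbb E\Big\langle\sum_{k\in I}u_k\Big\rangle_I=\beta\sqrt d\,\big(\mathbb E\,\alpha\lambda^++o(1)\big).$$

Relative entropy is nonnegative, so the left side is at least $\mathbb E\log\int\exp(\sum_{k\in I}u_k)\,dy$. Lemma A.1, with the indicator of $k\in I$ included in $\zeta_k$, now gives (13) for $\lambda^+$.

Repeat the construction with $-\alpha$ to obtain $\mu^-$ and $\lambda^-$. Then $\lambda=(\lambda^+-\lambda^-)/2$ satisfies (13). The measure $\nu=(\mu-\mu^-)/2$ annihilates constants, and $\int\tilde F_c\,d\nu\le\frac12\operatorname{osc}_S\tilde F_c$. By (7) and (16)–(18), on $\mathcal A$ and outside probability $O(d^{-\delta})$,

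$$\int\tilde F_c\,d\nu=\sqrt{d/K}\,\Big(\sum_kc_k''\lambda(\zeta_k)+o(1)\Big).$$

Together with (9), this proves (14). ∎

To finish, let $\bar\alpha=\mathbb E[\hat\alpha\mid\zeta]$, with $\hat\alpha$ from (8). Then $\|\bar\alpha\|_2\le\Lambda_0$ for a fixed power $\Lambda_0$ of $T$. For every bounded $\lambda$,

$$\mathbb E\Big[\sum_kc_k''\lambda(\zeta_k)\,\Big|\,\mathcal A\Big]=\mathbb E\,\bar\alpha\lambda .$$

Averaging the function $h$ of part d) over slices and using (4) shows that $\mathcal M\bar\alpha\to g$. Put $\alpha_d=\bar\alpha\,\mathbf 1\{|\bar\alpha|\le T\Lambda_0^2\}$. Then $\|\bar\alpha-\alpha_d\|_1\le1/T$, so $\mathcal M\alpha_d\to g$ as well. The function $\alpha_d$ is deterministic and does not depend on $(s,\tau)$.

Apply Lemma A.5 to $\alpha_d$, and average (14) over $\mathcal A$. The exceptional event contributes $O(\Lambda d^{-\delta})$. Since $\lambda$ vanishes where $\alpha_d$ does, $\mathbb E\,\bar\alpha\lambda=\mathbb E\,\alpha_d\lambda$. Hence

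$$Q_n(\xi^\tau_{\alpha_d,s})\le A+o(1)$$

for every admissible pair. By (11), the $\alpha_d$ are bounded in $L_2$. Any weak limit $\alpha$ satisfies $\mathcal M\alpha=g$ and (10). ∎

### g) Proof of the lower bound for $\ell=1$

Here $\Delta$ is not small, and we use a union bound instead. Let $M=\lceil KT^3/d\rceil$, so that $M\to\infty$ and $M=o(n)$. For a function $F$ on $S$, let $\Psi(F)$ be the largest average of $F$ over $M$ orthonormal vectors.

Fix an admissible pair and condition on all the $\zeta_k$. Let $H_c(y)=\sum c_k\psi(\zeta_k,w_k\cdot y)$, and let $\xi_c$ be its covariance. Since $\ell=1$, the function $\psi$ is $C$-Lipschitz.

*Lemma A.6:* Uniformly over deterministic $c$ with $\|c\|_2=1$ and $\|c\|_\infty\le\Lambda/\sqrt K$,

$$\mathbb E\,\Psi(H_c)\ge\sqrt n\,(Q_n(\xi_c)-o(1)).$$

*Proof:* Write $H$ and $\xi$, and note that $|\xi(q)|\le q^2$. Fix a small $\epsilon>0$. Let $Z^1,Z^2,\dots$ be independent copies of $Z_\xi$. Draw $y^a$ from the density proportional to $e^{\beta(H+\epsilon Z^a)}$, where $\beta=\beta_0\sqrt n$. By nonnegativity of relative entropy and Jensen's inequality,

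$$\mathbb E\,(H+\epsilon Z^a)(y^a)\ge\beta^{-1}\mathbb E\log\int e^{\beta H}dy .$$

For a large constant $\beta_0$, Lemma A.1 therefore gives

$$\mathbb E[\max H-H(y^a)]\le C\epsilon\sqrt n,\tag{19}$$

with $C$ independent of $\epsilon$. We claim that, for a constant $C_\epsilon$,

$$\Pr[|y^1\cdot y^2|>\epsilon]\le C_\epsilon e^{-n/C_\epsilon}.\tag{20}$$

First suppose $H$ is Gaussian. Consider two fields with covariance $\bar\xi=(1+\epsilon^2)\xi$ and cross-covariance $t\bar\xi$. The case of interest is $t_1=1/(1+\epsilon^2)$. Let $R_{ab}$ be the inner product of replica $a$ of the first field with replica $b$ of the second, and let $R=R_{11}$. Write $\mathbb E_t$ for the full expectation. Gaussian integration by parts gives

$$\frac{d}{dt}\mathbb E_tF(R)=\beta^2\,\mathbb E_tF(R)\big[\bar\xi(R_{11})-\bar\xi(R_{12})-\bar\xi(R_{21})+\bar\xi(R_{22})\big].$$

All the $R_{ab}$ have the same law. If $F\ge0$ increases with $R^2$, rearrangement bounds this derivative by $8\beta_0^2n\,\mathbb E_tR^2F(R)$. Thus $\mathbb E_t\exp((\frac14-8\beta_0^2t)nR^2)$ is nonincreasing up to $t_0=1/(64\beta_0^2)$. At $t=0$ the two points are independent and uniform, so its value is at most $2$. Hence $\mathbb E_{t_0}R^{2i}\le2(8i/n)^i$ for all $i\ge1$.

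By the Hermite expansion of $\langle y^{\otimes2i}\rangle$, the function $\mathbb E_tR^{2i}$ is a power series in $t$ with nonnegative coefficients of sum at most one. Write $t_1=t_0^\gamma$ with $0<\gamma<1$. Jensen's inequality gives $\mathbb E_{t_1}R^{2i}\le2(8i/n)^{\gamma i}$. Markov's inequality, with $i$ a small multiple of $n$, proves (20) in the Gaussian case.

In general, let $W$ be the logarithm of the conditional probability of the event in (20), given the fields. It is a difference of two log partition functions. The Gaussian case, Jensen's inequality and part 3) of Lemma A.1 give $\mathbb EW\le-n/C_\epsilon$. Also $W$ is a $C\beta$-Lipschitz function of the underlying standard Gaussian variables. Concentration proves (20).

So with probability $1-e^{-\Omega(n)}$, the first $e^{\Omega(n)}$ points $y^a$ have pairwise inner products at most $\epsilon$. Keep the half with the smallest deficit $\max H-H(y^a)$. Each kept deficit is at most twice the average deficit.

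For any unit vector $e$, at most $1/\epsilon$ of these points satisfy $y^a\cdot e\ge2\sqrt\epsilon$, as one sees by squaring their sum. A subspace of dimension less than $M$ has a $1/2$-net of its sphere of size at most $5^M$. So at most $5^M/\epsilon=e^{o(n)}$ of the points have a projection onto it longer than $4\sqrt\epsilon$.

We can therefore choose $M$ kept points successively and orthonormalize them, moving each by at most $8\sqrt\epsilon$. By (19) and part 1) of Lemma A.1,

$$\mathbb E\,\Psi(H)\ge\mathbb E\max H-C\epsilon^{1/4}\sqrt n-o(1),$$

with $C$ independent of $\epsilon$. The exceptional event is handled by Cauchy–Schwarz. Apply the last statement of Lemma A.1 and let $\epsilon\to0$. ∎

Fix a power $\Lambda_1$ of $T$ and $\epsilon>0$. Write $c_J$ for the restriction of $c$ to $J$. We claim that with probability $1-o(1)$,

$$\tfrac12\operatorname{osc}_S\tilde F_c\ge\sqrt n\,\Big(Q_n(\xi_{c_J})-\epsilon\|c_J\|_2-\epsilon/\sqrt K\Big)\tag{21}$$

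simultaneously for all $c\in[-1,1]^K$ and all $J$ with $\|c_J\|_\infty\le\Lambda_1/K$.

Fix $c$ and $J$. We may assume $\|c_J\|_2\ge\epsilon/(L\sqrt K)$, since otherwise the right side is negative. The quantity $[F]=(\Psi(F)+\Psi(-F))/2$ is a rotation invariant seminorm. It vanishes on constants and is at most $\frac12\operatorname{osc}F$.

Condition also on the $w_k$ with $k\notin J$. Averaging their contribution over rotations and using convexity gives $\mathbb E[\tilde F_c]\ge\mathbb E[\tilde F_{c_J}]$. The difference $\tilde F_{c_J}-H_{c_J}$ consists of a constant, a linear function, and the error from replacing $\tau_k$ by $\tau$. The linear function has expected seminorm at most $\sqrt{n/M}\,\|c_J\|_2$. The error has centered subgaussian increments at scale $\Lambda\|c_J\|_2/\sqrt d$, so its expected oscillation is at most $\Lambda\|c_J\|_2$. Lemma A.6 now gives

$$\mathbb E[\tilde F_c]\ge\sqrt n\,\big(Q_n(\xi_{c_J})-o(1)\|c_J\|_2\big).$$

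By orthonormality, $[\tilde F_c]$ is a $C\|c_J\|_2/\sqrt M$-Lipschitz function of $(w_k)_{k\in J}$. Here we also use that $\tau_k$ is $d^{-1/2}$-Lipschitz in $w_k$. So (21) fails with probability at most $e^{-nM/C}\le e^{-KT^3/(2C)}$.

There are only $e^{CKT}$ pairs $(c,J)$ with $c$ on a grid of mesh $K^{-2}$. Rounding $c$ toward zero changes both sides of (21) by $o(\sqrt{d/K})$. A union bound, with $\epsilon/2$ in place of $\epsilon$, proves the claim.

Return to the weights in (7), for which $\|c''\|_2\le\Lambda_0/\sqrt K$ with $\Lambda_0$ a fixed power of $T$. Take $\Lambda_1=T\Lambda_0^2$ and $J=\{k:|c_k|\le\Lambda_1/K\}$. Then

$$\|c-c_J\|_1\le2\|c'\|_1+4K\|c''\|_2^2/\Lambda_1\to0 .$$

Since $\Pr[\mathcal A]$ is bounded below, a diagonal argument selects one outcome in $\mathcal A$ for each $d$ with the following properties:

- For each admissible pair, (21) holds with $\epsilon\to0$.
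- The empirical law of the $\zeta_k$ converges weakly to the law of $\zeta$.
- For each rational $s$, $\sum_{k\in J}c_ka_0(s,\zeta_k)\to g(s)$. This follows by averaging (7) over the slice and using (4).

By (9) and (21), $Q_n(K\xi_{c_J})\le A+o(1)(1+\sqrt K\|c_J\|_2)$. By (11), $\sqrt K\|c_J\|_2$ is then bounded. Cauchy–Schwarz shows that the signed measures $\sum_{k\in J}c_k\delta_{\zeta_k}$ are bounded and tight, and that any weak limit has a density $\alpha\in L_2$ with respect to the law of $\zeta$. This density satisfies $\mathcal M\alpha=g$.

Finally, for bounded continuous $v(\zeta)$, Cauchy–Schwarz gives

$$\mathbb E[\alpha a_j^\tau v]\le\|v\|_2\,\liminf\Big(K\sum_{k\in J}c_k^2\,a_j^\tau(s,\zeta_k)^2\Big)^{1/2}.$$

Such $v$ are dense in $L_2$, so (10) holds with $\xi^{(d)}=K\xi_{c_J}$. This completes the proof of Theorem 3.1. ∎
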